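# ON THE LAST REJECTION AND AN ASYMPTOTICALLY OPTIMAL FAMILY OF SUPPORT CURVES

Claude

*Autonomous unpublished manuscript*

The asymptotically optimal rejection curve of Finner, Dickhaus and Roters marks how far a step-up test may go if its rejections are to be reliable on average. We ask for its counterpart when the *last* rejection has to be reliable, that is, under control of the boundary false discovery rate (bFDR) at level $\alpha$. Throughout, the null $p$-values are independent, uniform and independent of the other $p$-values. The answer is the family of curves $1-y=c(1-t)^{1/\alpha}$. The corresponding tests reject up to the maximizer of $(1-p_{k:n})/b_{n-k}$, where the sequence $(b_k)$ depends on $\alpha$ only. For $\alpha\le 0.1$ we give constants for which the largest bFDR is exactly $\alpha$, for every $n$ and every positive number of true hypotheses. A second sequence gives finite sample control for all $\alpha\in(0,1)$. Finally, suppose that the empirical distribution of the $p$-values converges and that the proportion of true hypotheses has a positive limit. Then the curves bound the threshold of every asymptotically valid test that maximizes a monotone function of $(k,p_{k:n})$. Our tests attain this bound whenever the limiting point of support is unique.

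**1. Introduction.** The linear step-up test [1] leaves part of its false discovery rate (FDR) level unused when many hypotheses are false. Finner, Dickhaus and Roters [3] asked how much can be recovered by bending its rejection line. They obtained the asymptotically optimal rejection curve (AORC)

$$f_\alpha(t)=\frac{t}{t(1-\alpha)+\alpha}.$$

It is calibrated on Dirac-uniform configurations, where all false hypotheses have $p$-value zero. In such a configuration with a proportion $\zeta\in(\alpha,1)$ of true hypotheses, the threshold of the AORC has a positive limit. The level is thus exhausted by adding true hypotheses to the list, and the last rejection is an error with probability tending to one.

This suggests repeating the program of [3] for the last rejection. Is there an optimal curve? Are Dirac-uniform configurations still least favorable? Can the level be exhausted for finite $n$? For the FDR, the last question leads to numerically delicate systems of equations, whose solvability is itself a problem [4].

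Section 2 fixes the model and reviews earlier work. In Section 3 we derive the curves and two sets of constants. Section 4 proves finite sample control, and shows for $\alpha\le0.1$ that Dirac-uniform configurations are least favorable and exhaust the level exactly. Section 5 contains the optimality theorem, and Section 6 discusses the limits of the results.

**2. Notation and preliminaries.** Let $p_1,\dots,p_n$ be $p$-values, of which $n_0$ belong to true hypotheses. Their order statistics are $p_{1:n}\le\dots\le p_{n:n}$, with $p_{0:n}=0$, and their empirical distribution function (ecdf) is $\hat F_n$. We make the independence and uniformity assumptions of [3]:

(IND) The null $p$-values are i.i.d. uniform on $[0,1]$ and independent of the vector of the remaining $p$-values, whose joint law is arbitrary.

We write $\mathrm{DU}(n_0)$ for the case where all remaining $p$-values are zero.

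A *score test* is given by a function $\Phi_n:\{0,\dots,n\}\times[0,1]\to\mathbb R$ which is nondecreasing in its first and nonincreasing in its second argument. It rejects the hypotheses with the $R_n$ smallest $p$-values, where

$$R_n=\text{the largest maximizer of }k\mapsto\Phi_n(k,p_{k:n}).$$

Tied $p$-values are never separated by this rule. The threshold is $T_n=p_{R_n:n}$. Every step-up test with critical values $0=\alpha_{0:n}\le\dots\le\alpha_{n:n}$ is a score test: put $\Phi_n(k,t)=k$ if $t\le\alpha_{k:n}$ and $\Phi_n(k,t)=-1$ otherwise. The error rate of interest is

$$\mathrm{bFDR}=P(R_n\ge1\text{ and }T_n\text{ is a null }p\text{-value}).$$

This criterion is due to Soloff, Xiang and Fithian [12, 14]. In a two-groups model with decreasing alternative density, it is the expected largest local FDR among the rejections. Their support line (SL) test at level $\alpha$ has the score $\alpha k/n-t$, and its bFDR under (IND) equals $\alpha n_0/n$.

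Several ways to use the remaining part of the level are known. A plug-in version based on the estimator of [13] is given in [12]. Mostow and Xiang [8] choose its tuning parameter by a stopping rule. They also study a two-stage test modeled on [2], which controls the bFDR when run at level $\alpha/(1+\alpha)$. Further refinements of the SL test appear in [7, 9]. We know of no earlier answer to the question of how far the line itself may be bent.

We use two standard facts on uniform order statistics $U_{1:k}\le\dots\le U_{k:k}$. The first is Simes' identity [11],

$$P(U_{i:k}\le i\omega\text{ for some }i\le k)=k\omega,\qquad 0\le k\omega\le1.\tag{2.1}$$

The second follows from the representation by exponential partial sums and the strong law:

$$\max_{1\le j\le k}kU_{j:k}/j=O_P(1).\tag{2.2}$$

For $0<c_1\le\dots\le c_k$ let

$$Q(c_1,\dots,c_k)=\{u\in[0,\infty)^k:u_{i:k}\le c_i\text{ for all }i\},$$

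and let $v(c_1,\dots,c_k)$ be its volume, with $v=1$ for $k=0$. These volumes can be computed by Bolshev's recursion [10]. Integrating out one coordinate gives, for $0<c_0\le c_1$,

$$v(c_0,\dots,c_k)=\int_{Q(c_1,\dots,c_k)}c_{J(u)}\,du,\qquad J(u)=\min\{j\ge0:u_{j+1:k}>c_j\},\tag{2.3}$$

where $u_{k+1:k}=\infty$. Indeed, the additional coordinate must lie in every interval $[0,c_j]$ that contains only $j$ coordinates of $u$.

**3. Heuristic derivation of the support curves.** A score test stops where the ecdf touches the highest level curve of the score that it reaches. To find the best level curves, we move the Dirac mass of a Dirac-uniform configuration from $0$ to a point $t$. If the proportion of true hypotheses is $\zeta$, the limiting ecdf jumps at $t$ to $y=1-\zeta(1-t)$ and continues with slope $\zeta=(1-y)/(1-t)$.

Suppose that the level curve through $(t,y)$ has slope $s$. The $i$th null $p$-value after $t$ beats this point if it is smaller than about $t+i/(ns)$. By (2.1), this happens for some $i$ with probability about $\zeta/s$. Setting this probability equal to $\alpha$ gives

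$$\frac{dy}{dt}=\frac1\alpha\,\frac{1-y}{1-t}.\tag{3.1}$$

The solutions are $1-y=c(1-t)^{1/\alpha}$. They are the level curves of

$$\Psi(t,y)=\frac{1-t}{(1-y)^\alpha}.$$

REMARK 3.1. The AORC is the solution of $y/t=(1-y)/[\alpha(1-t)]$. Thus (3.1) arises from its defining equation when the secant from the origin is replaced by the tangent. Every point with $\Psi(t,y)\ge\Psi(0,0)$ satisfies $y\ge1-(1-t)^{1/\alpha}\ge f_\alpha(t)$, so the point of support never lies below the AORC.

For finite $n$ we replace the power $(n-k)^\alpha$ by a sequence $1=b_0<b_1<\cdots$. The *support curve test* $\mathrm{SC}(b)$ is the score test with

$$\Phi_n(k,t)=\frac{1-t}{b_{n-k}}.$$

We write

$$\Delta_k=b_{k+1}-b_k,\qquad \omega_k=\Delta_k/b_{k+1},\qquad v_k=v(b_0,\dots,b_{k-1}).$$

Under $\mathrm{DU}(m)$, the last rejection is true when some null $p$-value reaches the score $1/b_m$. The bFDR is therefore

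$$1-v_m/b_m^m=P(U_{i:m}\le1-b_{m-i}/b_m\text{ for some }i\le m).\tag{3.2}$$

This expression does not involve $n$, so a single sequence can serve all $n$ and $m$.

EXAMPLE 3.1 (Exact constants). Define $b^*$ by $b_0=1$ and

$$b_k=\bigl(v_k/(1-\alpha)\bigr)^{1/k},\qquad k\ge1.$$

Then $b_1=1/(1-\alpha)$ and $b_2=\sqrt{1+\alpha}/(1-\alpha)$. The sequence is increasing because $v_k>v_{k-1}b_{k-1}=(1-\alpha)b_{k-1}^k$ for $k\ge2$. By (3.2), the bFDR is exactly $\alpha$ under $\mathrm{DU}(m)$ for every $m\ge1$. This recursive calibration is the analogue of the one studied for the FDR in [4]. The difficulty is to show that no other configuration is worse.

EXAMPLE 3.2 (Constants for arbitrary levels). Let $e_0=b_0$. For $k\ge1$, let $e_k$ be the mean of the smallest coordinate of a uniform point in $Q(b_0,\dots,b_{k-1})$. Adding a coordinate below all others shows that

$$e_k=\frac{v(b_0,b_0,b_1,\dots,b_{k-1})}{(k+1)v_k}.\tag{3.3}$$

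Define $\tilde b$ by $b_0=1$ and

$$b_k\omega_k=\alpha\min_{j\le k}e_j,\qquad b_{k+1}=b_k/(1-\omega_k).\tag{3.4}$$

By (2.3) and (3.3), $e_k\le b_k/(k+1)$. Hence $\omega_k\le\alpha/(k+1)$, and the recursion is well defined.

Whenever $\omega_l\le\alpha/(l+1)$ for all $l$, the inequality $1-\alpha/l\ge(1-1/l)^\alpha$ yields

$$b_j/b_k\ge(j/k)^\alpha\quad(1\le j\le k),\qquad b_0/b_k\ge(1-\alpha)k^{-\alpha}.\tag{3.5}$$

**4. Finite sample bFDR control and least favorable configurations.** We assume (IND) and condition on the non-null $p$-values. Let $m=n_0\ge1$ and set one null $p$-value aside. It is convenient to reflect all $p$-values by $x=1-p$. Let $u_1,\dots,u_{m-1}$ be the other reflected null values.

For $x\in(0,1]$, let $N(x)$ count all $n-1$ other reflected values strictly below $x$, and let $N_0(x)$ count only the $u_i$ among them. Put

$$S(x)=\frac{x}{b_{N(x)}},\qquad S^+(x)=\frac{x}{b_{N(x)+1}}.$$

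These functions are left-continuous, increase between data points and jump only downward. Their maxima $M$ and $M^+$ are attained at data points or at $1$. For $0<s\le M$ let

$$\tau(s)=\min\{x:S(x)\ge s\},\qquad j(s)=N(\tau(s)).$$

Then $j$ is a nondecreasing step function and $\tau(s)=sb_{j(s)}$. With $\hat N=j(M)$, evaluating $S^+$ at $\tau(M)$ gives

$$Mb_{\hat N}\le M^+b_{\hat N+1}.\tag{4.1}$$

As in [12], Lemma 2, we measure the set of positions at which the omitted $p$-value becomes the last rejection. For a line this measure is constant. For a curve it is random.

LEMMA 4.1. *The bFDR of $\mathrm{SC}(b)$ equals $m\,\mathbb Ew$, where*

$$w=\int_{M^+}^Mb_{j(s)}\,ds.$$

PROOF. Insert the omitted value at a position $y<1$ different from the others. The score at $x$ becomes $S(x)$ for $x\le y$ and $S^+(x)$ for $x>y$. Since $S^+<S$, the inserted value is the last rejection if and only if $S(x)<S(y)$ for all $x<y$ and $S(y)\ge M^+$. This means $y=\tau(s)$ for some $s\in[M^+,M]$. The set of these $y$ has Lebesgue measure $w$. Now sum over the $m$ true hypotheses. □

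Let $\underline u=\min\{u_1,\dots,u_{m-1},1\}$. Then $\mathbb E\underline u=1/m$, an identity of the kind used for quantile-based adaptive tests in [2]. It therefore suffices to show $\mathbb Ew\le\alpha\,\mathbb E\underline u$. We do this conditionally. The next lemma supplies a conditioning under which the law of the smallest $u_i$ no longer depends on the non-null values.

LEMMA 4.2. *Let $0<c_0<c_1<\cdots$ and put*

$$L=\max_x\frac{x}{c_{N(x)}},\qquad\sigma=\min\Bigl\{x:\frac{x}{c_{N_0(x)}}\ge L\Bigr\},\qquad\kappa=N_0(\sigma).$$

*Let $\mathcal G$ be generated by $L$, the set $I=\{i:u_i<\sigma\}$ and the values $u_i$, $i\notin I$. Then $\sigma=Lc_\kappa$, and $\sigma$ does not exceed any maximizer of $x/c_{N(x)}$. Given $\mathcal G$, the vector $(u_i/L)_{i\in I}$ is uniform on $Q(c_0,\dots,c_{\kappa-1})$.*

PROOF. The first two assertions follow from $N_0\le N$ and the absence of upward jumps. Fix an index set $A$ of size $k$, and exclude ties among the $u_i$. We have $I=A$ and $L=s$ if and only if both of the following hold.

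(a) The $i$th smallest of the values $u_l$, $l\in A$, is less than $sc_{i-1}$, for $i=1,\dots,k$.

(b) We have $sc_k\le1$ and $u_l\ge sc_k$ for $l\notin A$. Moreover, the maximum of $x/c_{N(x)}$ over $[sc_k,1]$ equals $s$, where all indices in $A$ are counted in $N(x)$.

To see this, note that (a) and the first part of (b) say precisely that $x/c_{N_0(x)}$ first reaches $s$ at $sc_k$, with the indices in $A$ below that point. In that case $x/c_{N(x)}<s$ for $x<sc_k$ as well.

Condition (b) does not involve the values $u_l$, $l\in A$. Given the other values, it holds for at most one $s$. Otherwise a vector satisfying (a) for the smaller $s$ would give $L$ two different values. Hence each section of the event $\{I=A\}$ is, up to a null set, either empty or a full set $sQ(c_0,\dots,c_{k-1})$ on which $L=s$. Fubini's theorem completes the proof. □

THEOREM 4.1. *Let $\alpha\in(0,1)$ and assume (IND). Then $\mathrm{SC}(\tilde b)$ has $\mathrm{bFDR}\le\alpha$ for every $n$. Under $\mathrm{DU}(m)$, $m\ge1$, its bFDR is at least $m\omega_{m-1}$, and $m\omega_{m-1}\to\alpha$ as $m\to\infty$.*

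PROOF. Apply Lemma 4.2 with $c=b=\tilde b$, so that $L=M$ and $\kappa\le\hat N$. We obtain $\mathbb E[\underline u\mid\mathcal G]\ge Me_\kappa$; for $\kappa=0$ this holds because $\underline u\ge\sigma=Mb_0$. By (4.1) and (3.4),

$$w\le b_{\hat N}(M-M^+)\le Mb_{\hat N}\omega_{\hat N}\le\alpha Me_\kappa\le\alpha\,\mathbb E[\underline u\mid\mathcal G].$$

Lemma 4.1 gives the first assertion.

Both $b_k\omega_k$ and $\omega_k$ are nonincreasing, and hence so is $\Delta_k=b_k\omega_k/(1-\omega_k)$. Thus $1-b_{m-i}/b_m\ge i\omega_{m-1}$, and the lower bound follows from (3.2) and (2.1).

By (2.3) and (3.3), $(k+1)e_k=\mathbb Eb_{J'}$, where $J'=\min\{j\ge0:u_{j+2:k}>b_j\}$ and $u$ is uniform on $Q(b_0,\dots,b_{k-1})$. The vector $u/b_k$ is a uniform sample conditioned on an event of probability $v_k/b_k^k$, which is at least $1-\alpha$ by the first assertion. So (2.2) and the Glivenko–Cantelli theorem apply to it.

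By (2.2) and (3.5), $\limsup_kP(J'\le\varepsilon k)$ tends to zero with $\varepsilon$. Since $x<x^\alpha$ on $(0,1)$, Glivenko–Cantelli and (3.5) give $P(\varepsilon k<J'\le(1-\varepsilon)k)\to0$. Hence $J'/k\to1$ in probability, and $e_k\sim b_k/(k+1)$ by (3.5).

Finally, (3.5) gives $b_j/j\ge b_k/k$ for $1\le j\le k$, and $b_k/k\to0$. Therefore $\min_{j\le k}e_j\sim b_k/(k+1)$, as required. □

The exact constants leave no room for the estimate of $w$ used above. We treat them under the condition

$$(\mathrm C_k)\qquad\frac{v(b_0,\dots,b_k)}{v(b_1,\dots,b_k)}\ \ge\ b_k\,\frac{\Delta_{k+1}}{\Delta_k},$$

which is verified in Theorem 4.3. By (2.3) the left side is at most $b_k$, so $(\mathrm C_k)$ implies $\Delta_{k+1}\le\Delta_k$.

THEOREM 4.2. *Suppose that $b^*$ satisfies $(\mathrm C_k)$ for $0\le k\le n-2$. Then $\mathrm{SC}(b^*)$ has $\mathrm{bFDR}\le\alpha$ under (IND), with equality under $\mathrm{DU}(m)$ for all $m=1,\dots,n$.*

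PROOF. Apply Lemma 4.2 with $c_j=b_{j+1}$, so that $L=M^+$. Let $e_k^+$ be the mean smallest coordinate on $Q(b_1,\dots,b_k)$, with $e_0^+=b_1$. Then

$$\mathbb E[\underline u\mid\mathcal G]\ge M^+e^+_\kappa.\tag{4.2}$$

Equality holds under $\mathrm{DU}(m)$. Indeed, $\sigma$ is then a maximizer of $S^+$, so $\kappa=0$ forces $\sigma=\underline u$.

Condition on $\mathcal G$, write $k=\kappa$, and divide all positions and scores by $M^+$. In these units, $\max S^+=1$ and $\sigma=b_{k+1}$, and the null values below $\sigma$ are uniform on $Q(b_1,\dots,b_k)$. Put $S_0(x)=x/b_{N_0(x)}$ on $(0,b_{k+1}]$. Define $M_0$, $\tau_0$ and $j_0$ from $S_0$ as $M$, $\tau$ and $j$ were defined from $S$. With $r_k=\Delta_k/b_k$, we have $M_0\ge S_0(b_{k+1})=1+r_k$. Let

$$w_0=\int_1^{M_0}b_{j_0(s)}\,ds.$$

Its conditional mean $\ell_k$ depends on $k$ only. We compare $w$ with $w_0$, using that $\Delta_j$ and $r_j$ are nonincreasing for $j\le n-1$.

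*Case 1: no non-null value lies strictly below $\sigma$.* Then $S=S_0$ on $(0,\sigma]$. For $x>\sigma$ we have $S(x)=S^+(x)(1+r_{N(x)})\le1+r_k$. Hence $w=w_0$.

*Case 2: the smallest non-null value $a$ satisfies $a<\sigma$.* Here $k\le n-2$, and $a$ is constant given $\mathcal G$. On $(0,a]$ we have $S=S_0$, and on $(a,\sigma]$ we have $S(x)\le x/b_{N_0(x)+1}\le1$.

Let $s_a$ be the larger of $1$ and the supremum of $S_0$ on $(0,a]$, with $s_a=1$ if $a=0$. The levels $s\in(1,s_a]$ contribute equally to $w$ and $w_0$. Higher levels can be reached by $S$ only beyond $\sigma$. So if $M>s_a$, then $\hat N\ge k+1$, and by (4.1) the rest of $w$ is at most

$$b_{\hat N}(M-s_a)\le b_{\hat N+1}-b_{\hat N}s_a=\Delta_{\hat N}\Bigl(1-\frac{s_a-1}{r_{\hat N}}\Bigr).$$

Whether or not $M>s_a$, the rest of $w$ is thus at most

$$\Delta_{k+1}\Bigl(1-\frac{s_a-1}{r_k}\Bigr)_+=\frac{\Delta_{k+1}}{r_k}\int_1^{1+r_k}\mathbf 1\{sb_{j_0(s)}>a\}\,ds.\tag{4.3}$$

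The rest of $w_0$ is at least

$$\int_1^{1+r_k}b_{j_0(s)}\mathbf 1\{sb_{j_0(s)}>a\}\,ds.\tag{4.4}$$

Both factors in the last integrand are nondecreasing functions of $j_0(s)$, so they are nonnegatively correlated given $\mathcal G$. Furthermore, (2.3) and $(\mathrm C_k)$ give

$$\mathbb E[b_{j_0(s)}\mid\mathcal G]\ge\mathbb E[b_{j_0(1)}\mid\mathcal G]=\frac{v(b_0,\dots,b_k)}{v(b_1,\dots,b_k)}\ge\frac{\Delta_{k+1}}{r_k}.$$

Hence the conditional mean of (4.4) is at least that of (4.3).

In the original units, we have shown that

$$\mathbb E[w\mid\mathcal G]\le M^+\ell_\kappa,\tag{4.5}$$

with equality under $\mathrm{DU}(m)$, where Case 1 always applies. Under $\mathrm{DU}(m)$ the bFDR is $\alpha$ by construction. Therefore

$$0=\mathbb E[w-\alpha\underline u]=\sum_{k=0}^{m-1}\mathbb E[M^+\mathbf 1\{\kappa=k\}]\,(\ell_k-\alpha e_k^+).$$

The coefficient for $k=m-1$ is positive. Induction on $m$ gives $\ell_k=\alpha e_k^+$ for all $k\le n-1$. For an arbitrary configuration, (4.5) and (4.2) now yield $\mathbb Ew\le\alpha\,\mathbb E\underline u=\alpha/m$. □

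THEOREM 4.3. *Let $0<\alpha\le0.1$. Then $b^*$ satisfies*

$$\frac{\alpha}{K+1-2\alpha}\le\omega_{K-1}\le\frac\alpha K,\qquad K\ge1,\tag{4.6}$$

*and $(\mathrm C_k)$ holds for all $k$. Consequently, for all $1\le n_0\le n$, the largest bFDR of $\mathrm{SC}(b^*)$ under (IND) with $n_0$ true hypotheses is exactly $\alpha$, and it is attained under $\mathrm{DU}(n_0)$.*

PROOF. We prove (4.6) by induction, starting from $\omega_0=\alpha$. Note first that the upper bound for $\omega_k$ and the lower bound for $\omega_{k-1}$ imply

$$\frac{\Delta_k}{\Delta_{k-1}}=\frac{\omega_k}{(1-\omega_k)\omega_{k-1}}\le\frac{k+1-2\alpha}{k+1-\alpha}<1.\tag{4.7}$$

Let $K\ge2$. For a trial value $\omega$ of $\omega_{K-1}$, put

$$\gamma_i=1-(1-\omega)\frac{b_{K-i}}{b_{K-1}},\qquad B(\omega)=P(U_{i:K}\le\gamma_i\text{ for some }i\le K).$$

By (3.2), $B$ is strictly increasing and $B(\omega_{K-1})=\alpha$. For $\omega=\alpha/K$, the trial sequence is concave by (4.7). Then $\gamma_i\ge i\omega$, and (2.1) gives $B(\omega)\ge\alpha$. This proves the upper bound.

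Now let $d=1-2\alpha$ and $\omega=\alpha/(K+d)$. We must show that $B(\omega)\le K\omega+d\omega$. If $i$ is the last index with $U_{i:K}\le\gamma_i$, then exactly $i$ observations lie in $[0,\gamma_i]$. Given that exactly $i$ lie there, they stay above the line $l\mapsto l\omega$ with probability $(1-i\omega/\gamma_i)_+$, by (2.1). Hence

$$B(\omega)\le K\omega+\omega\sum_{i=2}^KA_i,\qquad A_i=\binom Ki\gamma_i^{i-1}(1-\gamma_i)^{K-i}\Bigl(\frac{\gamma_i}{\omega}-i\Bigr)_+.$$

Put $h=\sum_{l=0}^{i-1}1/(K-l)$ and $\eta_i=\sum_{l=1}^i1/l$. By the induction hypothesis,

$$\gamma_i\le\omega+\alpha\sum_{l=1}^{i-1}\frac1{K-l}\le\alpha h,\qquad\frac{\gamma_i}\omega-i\le\sum_{l=1}^{i-1}\frac{l+d}{K-l}\le ih.$$

As a function of real $K\ge i$, the quantity $\binom Kih^i$ has logarithmic derivative $h-ih^{-1}\sum_{l=0}^{i-1}(K-l)^{-2}$. This is nonpositive by the Cauchy–Schwarz inequality. Thus $\binom Kih^i\le\eta_i^i$, and

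$$A_i\le10\,i\,(\eta_i/10)^i.$$

For $i=2,\dots,10$ the right side is at most

$$0.450,\ 0.185,\ 0.076,\ 0.032,\ 0.013,\ 0.006,\ 0.003,\ 0.002,\ 0.001,$$

with sum $0.768$. Since $\eta_{30}<4$, the terms with $11\le i\le30$ contribute less than $\sum_{i\ge11}10\,i\,(0.4)^i<0.009$.

For $i\ge31$ put $j=K-i$ and $X=1-U_{i-1:K-1}$. Since $\binom Ki=\frac Ki\binom{K-1}{i-1}$ and $Kh\le i\eta_i\le i^2/7$, we have

$$A_i\le\frac{i^2}7\,P(X\ge1-\gamma_i).$$

Moreover,

$$\mathbb EX^\theta=\prod_{l=1}^{i-1}\Bigl(1+\frac\theta{j+l}\Bigr)^{-1},\qquad 1-\gamma_i\ge\prod_{l=1}^i\Bigl(1-\frac\alpha{j+l}\Bigr)\ge\exp\Bigl(-\sum_{l=1}^i\frac1{9(j+l)}\Bigr).$$

Choose $\theta=8(j+1)$, so that $8/l\le\theta/(j+l)\le8$. The function $e^{x/9}/(1+x)$ decreases on $[0,8]$. Markov's inequality therefore gives

$$P(X\ge1-\gamma_i)\le e^{8/9}\prod_{l=1}^{i-1}\frac{e^{8/(9l)}}{1+8/l}\le e^2\,i\Big/\binom{i+7}8.$$

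It follows that

$$\sum_{i\ge31}A_i\le\frac{e^2\,8!}7\sum_{i\ge31}\frac1{(i+3)\cdots(i+7)}=\frac{e^2\,8!}{7\cdot4\cdot34\cdot35\cdot36\cdot37}<0.007.$$

Altogether $\sum_iA_i<0.784<d$, which completes the proof of (4.6).

By (4.7) and (2.1), $v(b_1,\dots,b_k)\le b_{k+1}^k(1-k\omega_k)$. Also $v(b_0,\dots,b_k)=(1-\alpha)b_{k+1}^{k+1}$. So $(\mathrm C_k)$ follows from

$$\frac{1-\alpha}{1-k\omega_k}\cdot\frac{\omega_k}{1-\omega_k}\ge\frac{\omega_{k+1}}{1-\omega_{k+1}}.$$

Put $z=k+2-2\alpha$, so that $z-k\alpha=(1-\alpha)(k+2)$. By (4.6), the left side is at least $\frac\alpha{k+2}\cdot\frac z{z-\alpha}$, and the right side is at most $\frac{\alpha}{k+2-\alpha}$. Since $z\le k+2$, the inequality holds. Theorem 4.2 gives the last assertion. □

The bounds (4.6) also permit a comparison with known tests on each data set. At its guaranteed level $\alpha$, the two-stage test of [8] first runs the SL test at level $\alpha'=\alpha/(1+\alpha)$. If this gives $R'$ rejections and $0<R'<n$, it runs the SL test again at level $\alpha'n/(n-R')$.

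COROLLARY 4.1. *Let $\alpha\le0.1$. The test $\mathrm{SC}(b^*)$ rejects every hypothesis rejected by*

(i) *the SL test at level $\alpha n/(n+1)$;*

(ii) *the two-stage test just described, provided that $n-R'\ge\sqrt{n/\alpha}$.*

PROOF. Suppose that $\mathrm{SC}(b^*)$ makes $R<n$ rejections, with maximal score $\mu$. For $r\le R<k$, concavity of $b^*$ and (4.6) give

$$\frac{p_{k:n}-p_{R:n}}{k-R}>\mu\,\frac{b_{n-R}-b_{n-k}}{k-R}\ge(1-p_{r:n})\,\omega_{n-r-1}\ge\frac{\alpha(1-p_{r:n})}{n-r+1}.$$

An SL test whose level divided by $n$ is at most the right side therefore makes at most $R$ rejections. Taking $r=0$ proves (i).

In (ii), put $j=n-R'$. Then $\alpha n\ge\alpha j^2/n\ge1$, so $\alpha'\le\alpha n/(n+1)$ and $R'\le R$. Take $r=R'$ and use $p_{R':n}\le\alpha'R'/n$. The right side is then at least $\alpha'(1+\alpha j/n)/(j+1)\ge\alpha'/j$. □

**5. Asymptotic optimality of the support curves.** In this section $\alpha\in(0,1)$ is arbitrary. A sequence of score tests is *asymptotically valid* if $\limsup_n\sup\mathrm{bFDR}\le\alpha$, where the supremum is over all distributions satisfying (IND). The scores need not be smooth, and they may depend on $n$ in any way.

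For a point $z=(t,y)$ we abbreviate $\Phi_n[z]=\Phi_n(\lfloor ny\rfloor,t)$, and we write $\mathbf 0=(0,0)$. The next lemma turns (3.1) into a necessary condition.

LEMMA 5.1. *Let $(\Phi_n)$ be asymptotically valid. Let $z=(t,y)$ and $z'=(t',y')$ satisfy $0\le t<t'$, $t\le y<1$, $t'\le y'<1$ and*

$$\frac{y'-y}{t'-t}<\frac1\alpha\,\frac{1-y'}{1-t'}.\tag{5.1}$$

*Then $\Phi_n[z']<\max\{\Phi_n[z],\Phi_n[\mathbf 0]\}$ for all large $n$.*

PROOF. For small $\delta>0$ put

$$\xi=(1-\delta)\frac{1-y'}{1-t'},\qquad c=\min\{(1-\delta)y-\xi t,\ 1-\xi\}\ge0.$$

Take $\lfloor\xi n\rfloor$ true hypotheses and $\lfloor cn\rfloor$ non-null $p$-values equal to $t$. Let the other non-null $p$-values be i.i.d. uniform on $(t,t')$. With probability tending to one, at most $\lfloor ny\rfloor$ of the $p$-values lie in $[0,t]$, at least $\lfloor ny'\rfloor$ lie in $[0,t']$, and some lie in $(t,t')$. (If $y=0$, then $t=c=0$.)

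The proportion of nulls among the $p$-values in $(t,t')$ converges to

$$q=\frac{\xi(t'-t)}{\xi(t'-t)+1-\xi-c}.$$

As $\delta\downarrow0$, the numerator tends to $(t'-t)(1-y')/(1-t')$, and the denominator tends to the larger of this number and $y'-y$. By (5.1) we may fix $\delta$ so that $q>\alpha$.

Suppose that the assertion fails along a subsequence. On the event described above, the last rank with $p$-value at most $t'$ scores at least as high as rank $0$ and as every rank with $p$-value $t$. It is also larger than these ranks, so none of them is $R_n$. The last rejection is therefore null or lies in $(t,t')$.

Given the ordered $p$-values and the number of nulls in $(t,t')$, the labels within this interval are uniformly permuted. Hence $\mathrm{bFDR}\ge q-o(1)$ along the subsequence, a contradiction. □

We consider sequences of models with the following property.

(LIM) (IND) holds, $n_0/n\to\zeta\in(0,1]$, and $\sup_t|\hat F_n(t)-F(t)|\to0$ in probability for a distribution function $F$ on $[0,1]$.

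Then $1-F(t)\ge\zeta(1-t)$. The function $\psi(t)=\Psi(t,F(t))$ is upper semicontinuous on $[0,1)$ and tends to zero at $1$. It therefore has a maximum $\psi^*\ge1$ and a largest maximizer $t^*<1$. Applying (2.2) to the reflected null $p$-values gives

$$D_n=\max_{0\le k\le n}\frac{n(1-p_{k:n})}{n-k+1}=O_P(1).\tag{5.2}$$

THEOREM 5.1 (Asymptotic optimality). *Assume (LIM).*

(i) *Every asymptotically valid sequence of score tests satisfies*

$$T_n\le t^*+o_P(1),\qquad R_n/n\le F(t^*)+o_P(1).$$

(ii) *If $t^*$ is the only maximizer of $\psi$, then $T_n\to t^*$ and $R_n/n\to F(t^*)$ in probability for $\mathrm{SC}(\tilde b)$. For $\alpha\le0.1$, the same holds for $\mathrm{SC}(b^*)$.*

PROOF. (i) *Step 1.* Let $z=(t,y)$ with $t^*<t<1$, $0\le y<1$ and $\Psi(z)<\psi^*$. We construct numbers $\phi_n\ge\Phi_n[\mathbf 0]$ such that

$$\Phi_n[z]<\phi_n\text{ for all large }n,\qquad P(\Phi_n(R_n,T_n)\ge\phi_n)\to1.\tag{5.3}$$

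Since $\psi^*\ge1$, either $t^*=F(t^*)=0$ or $t^*<F(t^*)$. In the first case let $y_0=0$. In the second, choose $y_0\in[t^*,F(t^*))$ close to $F(t^*)$. In both cases $z_0=(t^*,y_0)$ satisfies $\Psi(z_0)>\Psi(z)$. Put $\phi_n=\max\{\Phi_n[z_0],\Phi_n[\mathbf 0]\}$. The second part of (5.3) follows from (LIM) and the monotonicity of the score.

For $\beta\in(\alpha,1)$ close to $\alpha$, the curve

$$g(s)=1-(1-y_0)\Bigl(\frac{1-s}{1-t^*}\Bigr)^{1/\beta},\qquad t^*\le s\le t,$$

starts at $z_0$, satisfies $s\le g(s)<1$, and ends with $g(t)>y$. Its slope is $(1-g(s))/[\beta(1-s)]$. Consecutive points of a sufficiently fine finite partition of the curve therefore satisfy (5.1). Repeated use of Lemma 5.1 gives $\Phi_n[z]\le\Phi_n[(t,g(t))]<\phi_n$ for large $n$.

*Step 2.* Let $t_1\in(t^*,1)$. Since $\psi(t_1)<\psi^*$, there is a point $z$ as in Step 1 with $t<t_1$ and $y>F(t_1)$. Choose $t_2>t_1$ with $F(t_2)<y$. With probability tending to one, all ranks with $p$-values in $(t,t_2)$ score at most $\Phi_n[z]$. By (5.3), $P(t<T_n<t_2)\to0$. Compactness yields

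$$P(t^*+\varepsilon\le T_n\le1-\varepsilon)\to0\qquad\text{for every }\varepsilon>0.\tag{5.4}$$

*Step 3.* It remains to exclude thresholds near one. Fix $C\ge1$ and $0<\xi<(1-\alpha)/C$. For small $\varepsilon$, Step 1 applies to $z=(1-2\varepsilon,1-\xi\varepsilon)$. We claim that, for large $n$, no pair $(k,t)$ satisfies

$$t>1-\varepsilon,\qquad n(1-t)\le C(n-k+1),\qquad\Phi_n(k,t)\ge\phi_n.\tag{5.5}$$

Suppose that such pairs exist along a subsequence. Take $\lfloor\xi n\rfloor$ true hypotheses and put all other $p$-values at $1-2\varepsilon$. By Markov's inequality, with probability at least $1-\xi C$, at most $n-k$ of the $p$-values exceed $t$. On this event some positive rank scores at least $\phi_n\ge\Phi_n[\mathbf 0]$.

With probability tending to one, the ranks of all non-null $p$-values score at most $\Phi_n[z]<\phi_n$. Hence $\mathrm{bFDR}\ge1-\xi C-o(1)$. Since $1-\xi C>\alpha$, this contradicts asymptotic validity and proves the claim.

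In the original model, the claim together with (5.3) and (5.4) shows that

$$\limsup_nP(T_n>t^*+\delta)\le\limsup_nP(D_n>C)$$

for every $\delta>0$. Now let $C\to\infty$ and use (5.2). The bound on $R_n/n=\hat F_n(T_n)$ follows from the right-continuity of $F$.

(ii) Both sequences satisfy $\omega_k\le\alpha/(k+1)$ and $k\omega_k\to\alpha$. Multiply the scores by $b_n$, so that rank $0$ has score $1$. By (3.5) and (5.2), a rank with $p$-value $t$ then has score at most

$$(2D_n)^\alpha(1-t)^{1-\alpha}/(1-\alpha).$$

Hence $T_n$ is bounded away from one in probability.

For every $\delta>0$ we have $b_j/b_n=(j/n)^\alpha(1+o(1))$ uniformly in $\delta n\le j\le n$. The function $t\mapsto(1-t)b_n/b_{n(1-\hat F_n(t))}$, which is maximized at $T_n$, thus converges in probability to $\psi$, uniformly on compact subsets of $[0,1)$. Upper semicontinuity and uniqueness of the maximizer give $T_n\to t^*$. Since also $\Psi(T_n,R_n/n)\to\psi^*$, we obtain $R_n/n\to F(t^*)$. □

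EXAMPLE 5.1. Let $\alpha=0.1$ and $\zeta=1/2$, and let the non-null $p$-values be i.i.d. uniform on $(0,0.06)$. The density of $F$ is at most $53/6<1/\alpha$. The SL test and the two-stage test therefore reject a vanishing proportion of the hypotheses.

The function $\psi$ first decreases, then increases up to $t=0.06$, and then decreases again. Since $\psi(0.06)^{10}=2\cdot0.94^9>1$, its unique maximizer is $0.06$. The support curve tests thus find a proportion of the false hypotheses that tends to one. It matters here that they take the global maximum, because $t=0$ is a local one.

**6. Concluding remarks.** For the FDR, the AORC needs an adjustment before it gives finite sample control [3, 4, 5]. For the last rejection and $\alpha\le0.1$, one sequence of constants gives control for all $n$, exhausts the level for all $n_0\ge1$, and is asymptotically optimal in the sense of Theorem 5.1. Exhaustion alone would mean little, since under Dirac-uniform configurations the bFDR coincides with the familywise error rate. What matters is that the three properties hold together.

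The restriction $\alpha\le0.1$ comes from the numerical estimate in the proof of Theorem 4.3. For a larger level and a given $n$, Theorem 4.2 reduces exactness to checking $n-1$ explicit inequalities. We have not proved that $b^*$ is valid for all $\alpha$. The constants $\tilde b$ require no check. At $\alpha=0.2$, their bFDR under $\mathrm{DU}(m)$ is $0.200$, $0.187$ and $0.189$ for $m=1,2,3$, and it tends to $0.2$.

Like the optimality theorem in [3], Theorem 5.1 concerns a class of procedures. Score tests include all step-up tests with deterministic critical values and all support line tests with deterministic slope. They do not include the plug-in tests of [8, 12], which estimate $n_0$ from the ecdf beyond the threshold and can be more powerful when many non-null $p$-values lie just above it.

Finally, (IND) is essential to our arguments. Even the SL test can lose bFDR control if the null $p$-values are merely conservative, or if the non-null $p$-values depend on them [6].
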